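\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rms}{rms}

\title{A Short Proof that SGD Learns Gaussian XOR with Zero Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian XOR is a basic classification problem that requires feature learning and has no margin. Braun and Imaizumi (2026) showed that minibatch SGD, run on both layers of a ReLU network, reaches logistic loss $O(1/\sqrt{\log\log d})$ on it with $d\,\mathrm{polylog}(d)$ samples. We give a short, self-contained proof of their theorem. The main observation is that Harris's correlation inequality controls the drift of a neuron at every point of weight space: under the correlation loss, its signal coordinate grows geometrically and its remaining component does not grow. Neurons therefore need not be sorted into types, and the interacting phase of training reduces to one recursion for one error term. The proof gives a deterministic stopping time and covers all widths from polylogarithmic to polynomial.
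\end{abstract}

\section{Introduction}

A neural network trained by stochastic gradient descent (SGD) can find the few directions of a high-dimensional input on which the label depends. Proving this is delicate when both layers are trained together. The weights start near a saddle point and need a long time to leave it, and once they have left, the neurons interact through the loss.

The XOR function is a standard test case. \citet{glasgow} treated Boolean inputs, for which the classes are separated by a margin. \citet{BI} treated the label $y=-\sgn(x_1x_2)$ with $x\sim\mathcal N(0,I_d)$, for which they are not. The latter proof evaluates the population gradient separately in several regimes. It sorts neurons into controlled, weakly controlled, strong and heavy ones, and it propagates a list of bounds for each type.

We prove the same theorem without this machinery and without using any lemma from either paper. There are three simplifications.
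\begin{itemize}[leftmargin=*]
\item \textbf{A global gradient inequality.} In diagonal coordinates $(u,v)$, the label is increasing in $|u|$ and decreasing in $|v|$. After symmetrization, the probability that a neuron responds to its signal has the same monotonicity. Harris's inequality then gives growth and alignment for every weight vector (Lemma~\ref{lem:free}).
\item \textbf{One equation for all neurons.} An identity for $\norm w\pm a$ eliminates the second layer. Every neuron then follows the same perturbed Lipschitz recursion, whatever the size of its signal (Lemma~\ref{lem:reduce}).
\item \textbf{One error term.} In a suitable norm, the correlation loss makes deviations from an aligned network grow no faster than that network. A single distance therefore accounts for misalignment, for neurons with little signal, and for imbalance between blocks and between layers (Lemma~\ref{lem:phase2}).
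\end{itemize}

\subsection{Related Work}

\paragraph{The XOR problem.}
The theorem is due to \citet{BI}, and theirs is the only earlier proof we know. We keep three of their ideas: the comparison with independent neurons driven by the correlation loss, the use of symmetry and concentration to balance four blocks of neurons, and the oracle network with its average margin. From \citet{glasgow} come the division into phases, the symmetrization of the gradient, the approximate balance of the layers, and the observation that early interactions are especially weak in the signal plane. \citet{labonte} extend Glasgow's Boolean analysis to data with a spurious feature. We have not seen Harris's inequality, or the stability estimate \eqref{eq:stable} that it yields, used for these problems.

\paragraph{Small initialization.}
Early alignment of ReLU neurons was described by \citet{maennel}. Comparing the subsequent trajectory with that of an exactly aligned network is also an established idea. It appears in \citet{lyu} for linearly separable data and in \citet{kumar} for homogeneous networks with locally Lipschitz gradients. These works study gradient flow with sufficiently small initialization.

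\paragraph{Symmetry and coupling.}
\citet{hajjar} show that infinite-width dynamics inherit the symmetries of the data. \citet{GWB} couple finite networks to their mean-field limit over long times, and \citet{zhou} couple them to symmetrized finite networks. Our coupling is elementary, since its reference neurons do not interact.

\subsection{Notations}
Throughout, $\lambda=\log d$. The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. In particular, the exponent in $\lambda^{O(1)}$ never depends on the constant $C$ of Theorem~\ref{thm:main}. All statements are for $d$ above a threshold that may depend on the fixed parameters of that theorem. We write $\norm\cdot$ for the Euclidean norm, $P$ for the projection onto $\mathrm{span}(e_1,e_2)$, and $w_\perp=w-Pw$. For reals $b_1,\dots,b_m$, let $\rms(b_j)=(\frac1m\sum_jb_j^2)^{1/2}$.

\section{Statistical Framework}\label{sec:framework}

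The setting is that of \citet{BI}.

\paragraph{Data generation.}
Inputs are drawn from $\mathcal N(0,I_d)$ and labelled by $y=y(x)=-\sgn(x_1x_2)$.

\paragraph{Model.}
With $\sigma(u)=\max(u,0)$, the network at step $t$ and the population loss are
\[
f_t(x)=\frac1m\sum_{j=1}^ma_j^t\,\sigma(x^\top w_j^t),\qquad L(f)=2\,\E\log\bigl(1+e^{-yf(x)}\bigr).
\]

\paragraph{Initialization.}
The vectors $w_j^0$ are uniform on the sphere of radius $\theta$, and $a_j^0=s_j\theta$ for uniform signs $s_j$. All these variables are independent.

\paragraph{Network training.}
The derivative of the loss with respect to the output is $-(y-h_t(x))$, where $h_t=\tanh(f_t/2)$. Step $t$ draws a fresh batch $M_t$ of $V$ inputs and sets
\begin{equation}\label{eq:sgd}
\begin{gathered}
w_j^{t+1}=w_j^t+\eta\,a_j^t\hat G_j^t,\qquad a_j^{t+1}=a_j^t+\eta\,(w_j^t)^\top\hat G_j^t,\\
\hat G_j^t=\frac1V\sum_{x\in M_t}\bigl(y(x)-h_t(x)\bigr)\sigma'(x^\top w_j^t)\,x .
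\end{gathered}
\end{equation}
Here $\sigma'(u)=\indic\{u>0\}$, and the update of $a_j$ uses $\sigma(u)=u\sigma'(u)$.

\section{Main Result}

\begin{theorem}\label{thm:main}
Fix a sufficiently large constant $C$ and any $k>0$. Let $\theta=(\log d)^{-C}$, $V\ge d/\theta$, $\eta\asymp\theta$ and $1/\theta\le m\le d^k$. There is a deterministic time
\[
T=\bigl((\pi/2)^{3/2}+o(1)\bigr)\frac{\log d}{\eta}\asymp(\log d)^{C+1}
\]
such that, with probability at least $1-e^{-\Omega(\log^2d)}$,
\[
L(f_T)=O\Bigl(\frac1{\sqrt{\log\log d}}\Bigr).
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
This contains Theorem~1 of \citet{BI}, which has the same initialization, batch size, step size, order of $T$ and loss bound, and is stated for polynomial width. For $V=\lceil d/\theta\rceil$, the number of samples is $d\,\mathrm{polylog}(d)$.
\end{remark}

A guarantee away from the decision boundary, as in their Corollary~1, follows as well.

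\begin{corollary}\label{cor:class}
Under the same assumptions and with the same probability, for every fixed $\epsilon\in(0,1)$,
\[
\prob_x\bigl(\min(|x_1|,|x_2|)>\epsilon\text{ and }yf_T(x)\le0\bigr)\le\exp\bigl(-\Omega(\epsilon^2\log^{3/2}d)\bigr).
\]
\end{corollary}

\section{Proof Outline}

This section states four lemmas and deduces the theorem. The appendices prove the lemmas in full. ``With high probability'' means with probability at least $1-e^{-\Omega(\lambda^2)}$.

\paragraph{Additional notation.}
Let $\mu_\pm=(e_1\mp e_2)/\sqrt2$ and
\[
q(x)=|\mu_+^\top x|-|\mu_-^\top x|,\qquad\text{so that}\qquad y=\sgn q,\quad|q|=\sqrt2\min(|x_1|,|x_2|).
\]
For a function $r$ on $\R^d$, define the vector fields
\[
G_r(w)=\E\bigl[r(x)\sigma'(w^\top x)x\bigr],\qquad F_r(w)=\norm w\,G_r(w).
\]
Both are linear in $r$. We abbreviate $F=F_y$ and set $\Phi(w)=\E[y\sigma(w^\top x)]=w^\top G_y(w)$, so that $\nabla\Phi=G_y$ away from $0$. Functions are measured by
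\[
[r]=\inf\Bigl\{\alpha+\sum_i\norm{v_i}\ :\ |r(x)|\le\alpha+\sum_i|v_i^\top x|\ \text{ for all }x\Bigr\},
\]
where the sums are finite. This quantity is subadditive. By Minkowski's inequality, $\norm r_{L^2}\le[r]$ and $\norm r_{L^4}\lesssim[r]$.

\paragraph{Roadmap.}
We show that $f_T$ is close to an \emph{oracle network} $Nq$ with $N$ large. In Phase~I the output is small, and the neurons align independently with $\pm\mu_+$ and $\pm\mu_-$. In Phase~II the network follows the oracle, whose growth rate is the average margin
\[
\gamma(N)=\frac12\,\E\frac{|q|}{1+e^{N|q|}},\qquad\gamma_0=\gamma(0)\in(0,1).
\]

\begin{lemma}[Oracle network]\label{lem:oracle}
For $N\ge0$, $c\in\R$ and $s=\pm1$,
\begin{equation}\label{eq:axis}
sF_{y-\tanh(Nq/2)}(c\mu_s)=\gamma(N)\,c\mu_s .
\end{equation}
Moreover, $\gamma(N)\gtrsim(1+N)^{-2}$, $\ 0\le\gamma_0-\gamma(N)\lesssim N/(1+N)$, and $L(Nq)\lesssim1/(1+N)$.
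\end{lemma}

\subsection{Phase I: Independent neurons}

Setting $h_t=0$ and $a=s\norm w$ in \eqref{eq:sgd}, and replacing the batch average by its mean, gives the \emph{free step} $w\mapsto w+\eta sF(w)$. The next lemma is the core of the proof. It makes no assumption on $w$.

\begin{lemma}[Free step]\label{lem:free}
Let $s=\pm1$. Write $w=S\mu_s+n$ and $w+\eta sF(w)=S'\mu_s+n'$ with $n,n'\perp\mu_s$. Then
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|S'|\ge(1+\eta\gamma_0)|S|$;
\item $\norm{n'}\le(1+2\eta^2)\norm n$;
\item $|S'-(1+\eta\gamma_0)S|\le2\eta\norm n$;
\item $|\Phi(w)|\le\gamma_0\norm w$.
\end{enumerate}
\end{lemma}

By (i) and (ii), free neurons align. They are independent and have a symmetric law, so the four directions receive almost equal mass. Coupling them with SGD gives the following.

\begin{lemma}[End of Phase I]\label{lem:phase1}
There are deterministic $T_1=((\pi/2)^{3/2}+o(1))\lambda/\eta$ and $A$, with $\theta\lambda\lesssim A\le1$, such that with high probability there are reals $c_1,\dots,c_m$ satisfying
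\begin{equation}\label{eq:blocks}
\frac1m\sum_{j:\,s_j=s}\sigma(c_j)^2=\frac1m\sum_{j:\,s_j=s}\sigma(-c_j)^2=1\qquad(s=\pm1)
\end{equation}
and $\rms\bigl(\norm{w_j^{T_1}-Ac_j\mu_{s_j}}\bigr)\le5\theta$.
\end{lemma}

\subsection{Phase II: Following the oracle}

Define the deterministic sequence
\begin{equation}\label{eq:scalar}
A_{T_1}=A,\qquad N_t=A_t^2,\qquad A_{t+1}=\bigl(1+\eta\gamma(N_t)\bigr)A_t .
\end{equation}
We compare neuron $j$ with the neuron that has weights $A_tc_j\mu_{s_j}$ and $s_jA_t|c_j|$. By \eqref{eq:blocks}, these neurons compute exactly $N_tq$.

\begin{lemma}[End of Phase II]\label{lem:phase2}
There is a deterministic $T=T_1+o(\lambda/\eta)$ with $N_T\asymp\sqrt{\log\lambda}$ such that, with high probability, $[f_T-N_Tq]\lesssim N_T\lambda^{-3/4}$.
\end{lemma}

\subsection{Conclusion: Proof of Theorem~\ref{thm:main}}

The loss is $2$-Lipschitz in the output. Lemmas~\ref{lem:oracle}, \ref{lem:phase1} and~\ref{lem:phase2} therefore give a time $T$ of the stated size at which, with high probability,
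\[
L(f_T)\le L(N_Tq)+2[f_T-N_Tq]\lesssim\frac1{N_T}+N_T\lambda^{-3/4}\lesssim\frac1{\sqrt{\log\log d}}.
\]
This proves the theorem.\qed

\section{Discussion}

The absence of a margin enters the proof only through the strip of width $1/N$ around the decision boundary, where the oracle is not yet confident. This strip determines the loss and the growth rate in Lemma~\ref{lem:oracle}, and the sensitivity of the gradient in Lemma~\ref{lem:perturb}. Our bound on the relative error grows by a factor $e^{O(N^2)}$ while the oracle reaches size $N\ge1$, which is why we stop at $N\asymp\sqrt{\log\log d}$. We do not claim that the resulting rate is optimal.

\appendix

\section{Preliminary Lemmas}

The proof of Theorem~\ref{thm:main} uses three textbook facts.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Harris's inequality} (\citealp{harris}; \citealp[Theorem~2.15]{BLM}). Two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.
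\item \emph{Hoeffding's inequality} \citep[Section~2.6]{vershynin}. An average of $n$ independent variables of sub-Gaussian norm $O(b)$ deviates from its mean by more than $u$ with probability at most $2e^{-\Omega(nu^2/b^2)}$.
\item If $w$ is uniform on the unit sphere and $e$ is a unit vector, then $\sqrt d\,e^\top w$ has sub-Gaussian norm $O(1)$ and tends in law to $\mathcal N(0,1)$ \citep[Section~3.4]{vershynin}.
\end{itemize}

\subsection{Perturbation of the Population Gradient}

\begin{lemma}\label{lem:perturb}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $\norm{G_r(w)}\le[r]$, and $F_r$ is $2[r]$-Lipschitz on $\R^d$. In particular, $F$ is $2$-Lipschitz.
\item For every function $f$, every $N\ge0$ and every $w$,
\[
\norm{G_{\tanh(f/2)}(w)-G_{\tanh(Nq/2)}(w)}\lesssim\frac{[f-Nq]}{1+N}+[f-Nq]^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a weight $\chi(x)\ge0$ satisfies $\E\chi\le p$ and $\E[\chi\,(e^\top x)^2]\le p$ for all unit vectors $e$. Apply Cauchy--Schwarz to each term of a bound $|r|\le\alpha+\sum_i|v_i^\top x|$. This gives
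\begin{equation}\label{eq:weight}
\E\bigl[\chi\,|r|\,|e^\top x|\bigr]\le p\,[r]\qquad\text{for all unit }e.
\end{equation}

(a) The choice $\chi=1$ gives $\norm{G_r}\le[r]$, which also settles the Lipschitz bound when one point is $0$. Let $0<\norm{w'}\le\norm w$, let $\vartheta$ be the angle between $w$ and $w'$, and take $\chi=|\sigma'(w^\top x)-\sigma'(w'^\top x)|$. Project $x$ onto a plane containing $w$ and $w'$. The indicator $\chi$ has mean $\vartheta/\pi$ and depends only on the direction of the projection. It is therefore independent of the squared length of the projection, which has mean $2$, and of the rest of $x$. So \eqref{eq:weight} holds with $p=2\vartheta/\pi$. Since $\norm{w-w'}\ge2\norm{w'}\sin(\vartheta/2)\ge p\norm{w'}$,
\[
\norm{F_r(w)-F_r(w')}\le\norm{w-w'}\,\norm{G_r(w)}+\norm{w'}\,p\,[r]\le2[r]\,\norm{w-w'}.
\]

(b) Put $r=f-Nq$ and $\chi=e^{-N|x_1|}+e^{-N|x_2|}\ge e^{-N|q|}$. The function $\tanh(u/2)$ has derivative at most $2e^{-|u|}$ and second derivative bounded by $1$. Hence
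\[
|\tanh(f/2)-\tanh(Nq/2)|\le2\chi|r|+r^2 .
\]
The weight $\chi$ is even in each coordinate, and $\E[e^{-N|x_1|}(1+x_1^2)]\lesssim1/(1+N)$. So \eqref{eq:weight} holds with $p\lesssim1/(1+N)$. Finally, $\E[r^2|e^\top x|]\le\norm r_{L^4}^2\lesssim[r]^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}

Write $u=\mu_+^\top x$ and $v=\mu_-^\top x$. The function $r=y-\tanh(Nq/2)=2y/(1+e^{N|q|})$ depends only on $(|u|,|v|)$, and it changes sign when $u$ and $v$ are exchanged. Therefore
\[
G_r(\pm\mu_+)=\pm\tfrac12\E[r|u|]\,\mu_+,\qquad G_r(\pm\mu_-)=\pm\tfrac12\E[r|v|]\,\mu_-,
\]
and $\E[r|u|]=-\E[r|v|]=\frac12\E[rq]=2\gamma(N)$. This proves \eqref{eq:axis}.

Since $\prob(|q|>t)=\prob(|x_1|>t/\sqrt2)^2$, the density of $|q|$ is bounded above, and it is bounded below on $[0,1]$. Restricting the expectation to $|q|\le1/(1+N)$ gives $\gamma(N)\gtrsim(1+N)^{-2}$.\footnote{\citet{BI} state the order $N^{-3}$ for the average margin. Our argument uses the larger lower bound proved here.} The upper bound on the density gives $L(Nq)\le2\E e^{-N|q|}\lesssim1/(1+N)$. Lastly, $\gamma_0-\gamma(N)=\frac14\E[q\tanh(Nq/2)]$ lies between $0$ and $O(\min(N,1))$.\qed

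\subsection{Proof of Lemma~\ref{lem:free}}

Let $U$ be the reflection $x_2\mapsto-x_2$, which exchanges $\mu_+$ and $\mu_-$. From $y(-x)=y(x)$ and $y(Ux)=-y(x)$ we get
\begin{equation}\label{eq:sym}
F(-w)=-F(w),\qquad F(Uw)=-UF(w),\qquad\Phi(Uw)=-\Phi(w).
\end{equation}
We may thus assume $s=+1$, and also $w\ne0$. Keep $u,v$ as above and put $Z=n^\top x$, so that $w^\top x=Su+Z$. The label and the law of $x$ are unchanged if we flip the sign of $u$, or of the component of $x$ orthogonal to $\mu_+$. Averaging over these flips gives, for $r=y$ and for $r=1$,
\begin{equation}\label{eq:flip}
\begin{aligned}
S\mu_+^\top G_r(w)&=\tfrac12|S|\,\E\bigl[r\,|u|\,\alpha\bigr],&\qquad\alpha&=\prob\bigl(|Z|<|Su|\bigm|u,v\bigr),\\
n^\top G_r(w)&=\tfrac12\E[r\beta],&\beta&=\E\bigl[|Z|\indic\{|Z|>|Su|\}\bigm|u,v\bigr].
\end{aligned}
\end{equation}
Given $(u,v)$, the variable $Z$ is Gaussian with mean $(n^\top\mu_-)v$ and fixed variance. So the conditional law of $|Z|$ depends only on $|v|$ and is stochastically nondecreasing in it. As functions of the independent variables $|u|$ and $-|v|$, both $y=\sgn(|u|-|v|)$ and $\alpha$ are therefore nondecreasing, and $\beta$ is nonincreasing. Harris's inequality gives $\E[y\beta]\le\E y\,\E\beta=0$, that is,
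\begin{equation}\label{eq:harris}
n^\top G_y(w)\le0 .
\end{equation}
The two variables remain independent after reweighting by $|u|/\E|u|$. Under that law, Harris's inequality reads $\E[y|u|\alpha]\ge\E[y|u|]\,\E[|u|\alpha]/\E|u|$. We have $\E[y|u|]=2\gamma_0$ and $G_1(w)=\frac12\E|u|\cdot w/\norm w$. Hence, by \eqref{eq:flip},
\[
S\mu_+^\top G_y(w)\ge\frac{2\gamma_0}{\E|u|}\,S\mu_+^\top G_1(w)=\frac{\gamma_0S^2}{\norm w}.
\]
Thus $SS'\ge(1+\eta\gamma_0)S^2$, which proves (i).

By \eqref{eq:axis} with $N=0$ we have $F(S\mu_+)=\gamma_0S\mu_+$, so Lemma~\ref{lem:perturb}(a) gives $\norm{F(w)-\gamma_0S\mu_+}\le2\norm n$. This proves (iii). Together with \eqref{eq:harris}, it gives $\norm{n'}^2\le(1+4\eta^2)\norm n^2$, which proves (ii). Finally, \eqref{eq:harris} shows that $t\mapsto\Phi(S\mu_++tn)$ is nonincreasing for $t\ge0$. So $\Phi(w)\le\Phi(S\mu_+)=\gamma_0|S|\le\gamma_0\norm w$. Applying this also to $Uw$ proves (iv).\qed

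\subsection{Concentration and Balance of the Layers}

Set $\nu=\theta^{1/3}$. Since $C$ is large, every quantity of the form $\nu\lambda^{O(1)}$ below is $o(1)$. Let $\mathcal E$ be the event that, for all $j\le m$ and $t\le2\lambda/\eta$,
\begin{equation}\label{eq:event}
\norm{Pw_j^0}\le\frac{\theta\lambda}{2\sqrt d},\qquad\norm{\hat G_j^t-G_{y-h_t}(w_j^t)}_\infty\le\frac\nu{\sqrt d}.
\end{equation}
The first bound fails with probability $e^{-\Omega(\lambda^2)}$ for each $j$. Given the past, the $i$th coordinate of $\hat G_j^t$ is an average of $V$ independent terms, each bounded by $2|x_i|$, and $\hat G_j^t$ has mean $G_{y-h_t}(w_j^t)$. Since $V\nu^2/d\ge1/\nu\ge\lambda^2$, Hoeffding's inequality and a union bound over $i,j,t$ show that $\mathcal E$ holds with high probability. All claims about the SGD iterates below are made on $\mathcal E$. All times considered are less than $2\lambda/\eta$, because $(\pi/2)^{3/2}<2$.

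Define an envelope for the weights by
\begin{equation}\label{eq:W}
W_0=\theta,\qquad W_{t+1}=W_t\Bigl(1+\eta\max_j\frac{|\Phi(w_j^t)|}{\norm{w_j^t}}+\eta[h_t]+2\eta\nu\Bigr).
\end{equation}

\begin{lemma}[Eliminating the second layer]\label{lem:reduce}
For all $j$ and $t\le2\lambda/\eta$, we have $|a_j^t|\le\norm{w_j^t}\le W_t$ and $\bigl|a_j^t-s_j\norm{w_j^t}\bigr|\le\nu W_t$. Moreover,
\begin{equation}\label{eq:reduced}
w_j^{t+1}=w_j^t+\eta s_jF(w_j^t)-\eta s_jF_{h_t}(w_j^t)+\eta\varepsilon_j^t,
\end{equation}
where $\norm{\varepsilon_j^t}\le3\nu W_t$ and $\norm{P\varepsilon_j^t}\le\nu W_t\bigl(\norm{PG_{y-h_t}(w_j^t)}+\sqrt{2/d}\bigr)$.
\end{lemma}

\begin{proof}
Drop the indices, mark the next iterate by a prime, and assume inductively that $w\ne0$ and $|a|\le\norm w$. Put $\omega=w^\top\hat G/\norm w$, so that $|\omega|\le\norm{\hat G}\le3$. Then $a'=a+\eta\omega\norm w$ and
\[
\norm{w'}=\norm w+\eta\omega a+\varrho,\qquad0\le\varrho\le\frac{\eta^2a^2\norm{\hat G}^2}{2\norm w}\le5\eta^2\norm w .
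\]
The lower bound on $\varrho$ comes from projecting $w'$ onto $w$, and the upper bound from concavity of the square root. Hence $w'\ne0$ and
\[
\norm{w'}\pm a'=(1\pm\eta\omega)(\norm w\pm a)+\varrho\ge0 .
\]
By \eqref{eq:event}, $|\omega|\le|\Phi(w)|/\norm w+[h_t]+\nu$, so $1+\eta|\omega|+5\eta^2\le W_{t+1}/W_t$. Induction now gives $\norm w\le W_t$ and $0\le\norm w-sa\le5\eta^2tW_t\le\nu W_t$. Equation \eqref{eq:reduced} holds with
\[
\varepsilon=(a-s\norm w)\,G_{y-h_t}(w)+a\bigl(\hat G-G_{y-h_t}(w)\bigr),
\]
and the two bounds on $\varepsilon$ follow from \eqref{eq:event} and $\norm{G_{y-h_t}}\le2$.
\end{proof}

\section{Analysis of Phase I}

Define the \emph{free neurons} by $\tilde w_j^0=w_j^0$ and $\tilde w_j^{t+1}=\tilde w_j^t+\eta s_jF(\tilde w_j^t)$. By \eqref{eq:reduced}, an SGD step is a free step plus $\eta g_j^t$, where $g_j^t=\varepsilon_j^t-s_jF_{h_t}(w_j^t)$. Since $[h_t]\le[f_t]\le W_t^2$,
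\begin{equation}\label{eq:g}
\norm{g_j^t}\le3\nu W_t+W_t^3 .
\end{equation}

\subsection{Linearization at the Saddle}

Let $J=\mu_+\mu_+^\top-\mu_-\mu_-^\top$, $\tau=\sqrt2\,\pi^{-3/2}$ and $R(w)=F(w)-\tau Jw$.

\begin{lemma}\label{lem:linear}
Let $b=\norm{w_\perp}>0$ and $\zeta=Pw/b$. If $\norm\zeta\le1$, then $\norm{R(w)}\lesssim b\norm\zeta^2$, and the Jacobian of $R$ at $w$ has operator norm $O(\norm\zeta)$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\E\sigma(t+x_3)$, so that $\psi''$ is the standard Gaussian density. Integrating out $x_\perp$ gives $\Phi(w)=b\,\varphi(\zeta)$, where $\varphi(\zeta)=\E[y\,\psi(\zeta^\top Px)]$ is a smooth function on the plane that does not depend on $d$. We have $\E y=0$, $\E[yPx]=0$ and $\E[y\,Px(Px)^\top]=\frac2\pi J$. Hence $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=\tau J$. From $F=\norm w\nabla\Phi$ we get $R(w)=b\,R_1(\zeta)+R_2(\zeta)\,w_\perp$, where
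\[
R_1(\zeta)=\sqrt{1+\norm\zeta^2}\,\nabla\varphi(\zeta)-\tau J\zeta,\qquad R_2(\zeta)=\sqrt{1+\norm\zeta^2}\,\bigl(\varphi(\zeta)-\zeta^\top\nabla\varphi(\zeta)\bigr).
\]
These two smooth functions vanish at $0$ together with their first derivatives. The maps $w\mapsto b$ and $w\mapsto\zeta$ have Jacobians of norm at most $1$ and $2/b$. The chain rule concludes the proof.
\end{proof}

\subsection{Phase Ia: Leaving the Saddle}

Let $p_t=\lambda d^{-1/2}(1+\eta\tau)^t$, and let $T_0$ be the first time at which $p_t\ge\lambda^{-2}$. Then
\[
\eta T_0=(1+o(1))\frac\lambda{2\tau}=\bigl((\pi/2)^{3/2}+o(1)\bigr)\lambda,\qquad p_{T_0}\le2\lambda^{-2},\qquad\eta\sum_{i<T_0}(p_i+\nu)\lesssim\lambda^{-2}.
\]
We show by induction on $t\le T_0$ that $W_t\le2\theta$ and that, for every $j$, both $w_j^t$ and $\tilde w_j^t$ lie in the convex set
\[
\mathcal K_j^t=\bigl\{w:\ \norm{Pw}\le\theta p_t,\ \norm{(w-w_j^0)_\perp}\le\theta/4\bigr\}.
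\]
This holds at $t=0$ by \eqref{eq:event}. On $\mathcal K_j^t$ we have $\theta/2\le\norm{w_\perp}\le\norm w\le2\theta$. By Lemma~\ref{lem:linear}, $R$ has norm $O(\theta p_t^2)$ and is $O(p_t)$-Lipschitz on this set. Also $\norm{F(w)}\le2\theta p_t$ there, because $F(w_\perp)=0$.

\paragraph{The perturbation is small in the plane.}
Assume the claim at time $t$, and let $w=w_j^t$ and $h^\circ(x)=h_t(x_\perp)$. Then $[h_t-h^\circ]\le\frac1m\sum_l|a_l^t|\norm{Pw_l^t}\le2\theta^2p_t$ and $[h^\circ]\le4\theta^2$. Moreover $PF_{h^\circ}(w_\perp)=0$, since $Px$ is centered and independent of $x_\perp$. By Lemma~\ref{lem:perturb}(a),
\[
\norm{PF_{h_t}(w)}\le\norm{F_{h_t-h^\circ}(w)}+\norm{F_{h^\circ}(w)-F_{h^\circ}(w_\perp)}\lesssim\theta^3p_t .
\]
It follows that $\norm{PG_{y-h_t}(w)}\lesssim p_t$. As $p_t\ge d^{-1/2}$, Lemma~\ref{lem:reduce} and \eqref{eq:g} give
\begin{equation}\label{eq:gplane}
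\norm{Pg_j^t}\lesssim\nu\theta p_t,\qquad\norm{g_j^t}\lesssim\nu\theta .
\end{equation}

\paragraph{Inductive step.}
Assume the claim at all times $i<t$, drop the index $j$, and put $B=I+\eta\tau sJ$. Unrolling the recursion gives
\begin{equation}\label{eq:duhamel}
w^t=B^tw^0+\eta\sum_{i<t}B^{t-1-i}\bigl(sR(w^i)+g^i\bigr).
\end{equation}
The matrix $B^{t-1-i}$ preserves the plane, has norm at most $p_t/p_i$ on it, and is the identity on its orthogonal complement. Therefore
\begin{equation}\label{eq:linear}
\norm{P(w^t-B^tw^0)}\lesssim\theta p_t\,\eta\sum_{i<t}(p_i+\nu)\lesssim\theta p_t\lambda^{-2},\qquad\norm{(w^t-w^0)_\perp}\lesssim\theta\lambda^{-2}.
\end{equation}
Since $\norm{PB^tw^0}\le\theta p_t/2$, we get $w^t\in\mathcal K^t$. The same computation with $g=0$ applies to $\tilde w^t$, and in that case it uses only $\norm{Pw^0}\le\theta p_0/2$. Finally, \eqref{eq:W} gives $\log(W_t/\theta)\lesssim\eta\sum_{i<t}(p_i+\nu)=o(1)$. This completes the induction.

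\paragraph{Coupling.}
Subtract from \eqref{eq:duhamel} the same formula for $\tilde w^t$. The Lipschitz bound on $R$ and \eqref{eq:gplane} give, for $t\le T_0$,
\[
\norm{w^t-\tilde w^t}\lesssim\eta\sum_{i<t}\bigl(p_t\norm{w^i-\tilde w^i}+\nu\theta\bigr)\lesssim\lambda^{-1}\max_{i\le T_0}\norm{w^i-\tilde w^i}+\lambda\nu\theta .
\]
Taking the maximum over $t$ yields $\norm{w^{T_0}-\tilde w^{T_0}}\lesssim\lambda\nu\theta$.

\subsection{Phase Ib: Alignment}

Let $T_1=T_0+\lceil5\log\lambda/(\gamma_0\eta)\rceil$. Over this interval, a factor $1+O(\eta)$ per step accumulates only to $\lambda^{O(1)}$, so crude bounds suffice. From $W_{t+1}\le(1+3\eta)W_t$ we get
\begin{equation}\label{eq:WT1}
W_t\le\theta\lambda^{O(1)}\qquad(t\le T_1).
\end{equation}
Then $\norm{g_j^t}\le\nu\theta\lambda^{O(1)}$ by \eqref{eq:g}. The free step is $(1+2\eta)$-Lipschitz, so $\norm{w_j^{T_1}-\tilde w_j^{T_1}}\le\nu\theta\lambda^{O(1)}\le\theta$. By Lemma~\ref{lem:free}(ii), the component of $\tilde w_j^{T_1}$ orthogonal to $\mu_{s_j}$ has norm at most $(1+2\eta^2)^{T_1}\theta\le2\theta$. Thus, on $\mathcal E$,
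\begin{equation}\label{eq:aligned}
\norm{w_j^{T_1}-X_j\mu_{s_j}}\le3\theta,\qquad\text{where}\quad X_j=\mu_{s_j}^\top\tilde w_j^{T_1}\cdot\indic\{\norm{Pw_j^0}\le\theta p_0/2\}.
\end{equation}

\subsection{Conclusion: Proof of Lemma~\ref{lem:phase1}}

We study the $X_j$ without conditioning on $\mathcal E$. The pair $(s_j,X_j)$ is a function of $(s_j,w_j^0)$, so these pairs are i.i.d. They have three further properties.

First, by \eqref{eq:sym}, the substitutions $w^0\mapsto-w^0$ and $(s,w^0)\mapsto(-s,Uw^0)$ send $(s,X)$ to $(s,-X)$ and to $(-s,X)$. Both therefore preserve the law of $(s,X)$.

Second, $|X|\le2\theta(1+\eta)^{T_1-T_0}\le\theta\lambda^{O(1)}$, because $\tilde w^{T_0}\in\mathcal K^{T_0}$ whenever $X\ne0$, and $\norm{F(w)}\le\norm w$.

Third, with probability $\Omega(1)$ we have both $|\mu_s^\top w^0|\ge\theta/\sqrt d$ and $\norm{Pw^0}\le\theta p_0/2$. In that case $B\mu_s=(1+\eta\tau)\mu_s$ and \eqref{eq:linear}, applied to $\tilde w$, give
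\[
|\mu_s^\top\tilde w^{T_0}|\ge\theta p_{T_0}\bigl(\lambda^{-1}-O(\lambda^{-2})\bigr)\ge\tfrac12\theta\lambda^{-3}.
\]
Lemma~\ref{lem:free}(i) then gives $|X|\ge\frac12\theta\lambda^{-3}(1+\eta\gamma_0)^{T_1-T_0}\ge\theta\lambda$.

Set $A=\frac12(\E X^2)^{1/2}$. The last two properties give $\theta\lambda\lesssim A\le1$. By the first, each of the four block masses
\[
Q_{s,\pm}=\frac1m\sum_{j=1}^m\indic\{s_j=s\}\,\sigma(\pm X_j)^2
\]
has mean $A^2$. By Hoeffding's inequality, each is within $\theta^2$ of $A^2$ except with probability $2e^{-m/\lambda^{O(1)}}\le e^{-\lambda^2}$, where we used $m\ge1/\theta$. On that event, $Q_{s,\pm}>0$ and $|\sqrt{Q_{s,\pm}}-A|\le\theta$. Let $c_j=X_j/\sqrt{Q_{s_j,\sgn X_j}}$, with $c_j=0$ if $X_j=0$. Then \eqref{eq:blocks} holds, and so $\rms(c_j)=2$. By \eqref{eq:aligned}, $\norm{w_j^{T_1}-Ac_j\mu_{s_j}}\le3\theta+\theta|c_j|$. The root mean square of these bounds is at most $5\theta$.\qed

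\section{Analysis of Phase II}

\subsection{The Scalar Recursion}

Let $c_*\in(0,1)$ be an absolute constant to be chosen below. None of the constants in \eqref{eq:budget} and \eqref{eq:gronwall} depends on it. Let $T$ be the first time $t\ge T_1$ at which $N_t\ge c_*\sqrt{\log\lambda}$, and put $\kappa_t=N_t/(1+N_t)$. By \eqref{eq:scalar} and Lemma~\ref{lem:oracle},
\begin{equation}\label{eq:growth}
N_{t+1}-N_t\gtrsim\frac{\eta N_t}{(1+N_t)^2}.
\end{equation}
Before time $T$, each step thus multiplies $N_t$ by at least $1+\Omega(\eta/\log\lambda)$ and by at most $2$. Since $\theta^2\le N_{T_1}\le1$, we obtain
\[
\eta(T-T_1)\lesssim\log\lambda\cdot\log(\lambda/\theta^2)=o(\lambda),\qquad N_T\le2c_*\sqrt{\log\lambda}.
\]
Inequality \eqref{eq:growth} also gives $(1+N_{t+1})^2-(1+N_t)^2\gtrsim\eta\kappa_t$. Summing over $t$,
\begin{equation}\label{eq:budget}
\eta\sum_{t=T_1}^{T-1}\bigl(\kappa_t+\lambda^{-1}\bigr)\lesssim(1+N_T)^2\lesssim c_*^2\log\lambda .
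\end{equation}

\subsection{Proof of Lemma~\ref{lem:phase2}}

For $n\perp\mu_s$, define $\norm{S\mu_s+n}_s=|S|+(4/\gamma_0)\norm n$. This is a norm, and $\norm w\le\norm w_s\lesssim\norm w$. By Lemma~\ref{lem:free}(ii) and (iii), for every $w=S\mu_s+n$ and every $c\in\R$,
\begin{align}
\norm{w+\eta sF(w)-(1+\eta\gamma_0)c\mu_s}_s&\le(1+\eta\gamma_0)|S-c|+2\eta\norm n+\tfrac4{\gamma_0}(1+2\eta^2)\norm n\notag\\
&\le(1+\eta\gamma_0)\norm{w-c\mu_s}_s,\label{eq:stable}
\end{align}
where the last step uses $\eta\le\gamma_0/4$.

Work on $\mathcal E$ and on the event of Lemma~\ref{lem:phase1}. Define the oracle neurons, the deviations from them, and the error term by
\[
\bar w_j^t=A_tc_j\mu_{s_j},\qquad\Delta_j^t=w_j^t-\bar w_j^t,\qquad D_t=\rms\bigl(\norm{\Delta_j^t}_{s_j}\bigr)+\lambda\nu W_t,\qquad\delta_t=D_t/A_t .
\]
Lemma~\ref{lem:phase1} and \eqref{eq:WT1} give $D_{T_1}\lesssim\theta$, so $\delta_{T_1}\lesssim1/\lambda$. We claim that if $T_1\le t<T$ and $\delta_t\le\lambda^{-1/2}$, then
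\begin{equation}\label{eq:gronwall}
\delta_{t+1}\le\bigl(1+O(\eta)(\kappa_t+\lambda^{-1})\bigr)\delta_t .
\end{equation}

\paragraph{Control of the output.}
The oracle neurons, with outer weights $\bar a_j^t=s_j\norm{\bar w_j^t}$, compute $N_tq$. By Lemma~\ref{lem:reduce}, $|a_j^t-\bar a_j^t|\le\nu W_t+\norm{\Delta_j^t}$. We have $\rms(\norm{\bar w_j^t})=2A_t$, so $\rms(\norm{w_j^t})\le3A_t$ whenever $\delta_t\le1$. In that case, Cauchy--Schwarz gives
\begin{equation}\label{eq:output}
[f_t-N_tq]\le\frac1m\sum_j\Bigl(|a_j^t-\bar a_j^t|\,\norm{w_j^t}+|\bar a_j^t|\,\norm{\Delta_j^t}\Bigr)\le5A_tD_t=5N_t\delta_t .
\end{equation}
Let $\bar h_t=\tanh(N_tq/2)$. Both $[\bar h_t]$ and $[h_t]$ are at most $\min(1,7N_t)\lesssim\kappa_t$. Under the hypothesis of the claim, $N_t(1+N_t)\delta_t\le1$. So Lemma~\ref{lem:perturb}(b) and \eqref{eq:output} give $\norm{G_{h_t}(w)-G_{\bar h_t}(w)}\lesssim\kappa_t\delta_t$ for all $w$. With Lemma~\ref{lem:perturb}(a), this yields
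\begin{equation}\label{eq:interaction}
\norm{F_{h_t}(w_j^t)-F_{\bar h_t}(\bar w_j^t)}\lesssim\kappa_t\bigl(\delta_t\norm{w_j^t}+\norm{\Delta_j^t}\bigr).
\end{equation}

\paragraph{Inductive step.}
By \eqref{eq:axis} and \eqref{eq:scalar}, $\bar w_j^{t+1}=(1+\eta\gamma_0)\bar w_j^t-\eta s_jF_{\bar h_t}(\bar w_j^t)$. Subtract this from \eqref{eq:reduced}, and apply \eqref{eq:stable} and \eqref{eq:interaction}:
\[
\norm{\Delta_j^{t+1}}_{s_j}\le(1+\eta\gamma_0)\norm{\Delta_j^t}_{s_j}+O(\eta)\Bigl(\kappa_t\delta_t\norm{w_j^t}+\kappa_t\norm{\Delta_j^t}+\nu W_t\Bigr).
\]
The last bracket has root mean square at most $(4\kappa_t+\lambda^{-1})D_t$. By \eqref{eq:W} and Lemma~\ref{lem:free}(iv), we also have $W_{t+1}\le\bigl(1+\eta\gamma_0+O(\eta)(\kappa_t+\lambda^{-1})\bigr)W_t$. Hence
\[
D_{t+1}\le\bigl(1+\eta\gamma_0+O(\eta)(\kappa_t+\lambda^{-1})\bigr)D_t .
\]
Divide by $A_{t+1}=(1+\eta\gamma(N_t))A_t$ and use $\gamma_0-\gamma(N_t)\lesssim\kappa_t$. This proves \eqref{eq:gronwall}.

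\paragraph{Conclusion.}
By \eqref{eq:budget}, we can fix $c_*$ so small that the product of the factors in \eqref{eq:gronwall} over $T_1\le t<T$ is at most $\lambda^{1/4}$. Induction then gives $\delta_t\le\lambda^{1/4}\delta_{T_1}\lesssim\lambda^{-3/4}$ for all $T_1\le t\le T$, and in particular the hypothesis $\delta_t\le\lambda^{-1/2}$ persists. The lemma follows from \eqref{eq:output} at $t=T$.\qed

\subsection{Proof of Corollary~\ref{cor:class}}

By Lemma~\ref{lem:phase2}, $|f_T-N_Tq|\le H$ for a function $H(x)=\alpha+\sum_i|v_i^\top x|$ whose mean and Lipschitz constant are both $O(N_T\lambda^{-3/4})$. If $\min(|x_1|,|x_2|)>\epsilon$ and $yf_T(x)\le0$, then $H(x)\ge N_T|q(x)|\ge N_T\epsilon$. The corollary follows from Gaussian concentration \citep[Theorem~5.6]{BLM}, which states that $\prob(H\ge\E H+u)\le e^{-u^2/(2K^2)}$ for $u>0$ and $K$-Lipschitz $H$.\qed

\end{document}
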